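# Community Detection in Networks: The Exact Density Threshold for Communities with Loyal Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Zaman showed that a partition of a network into cliques can be recovered exactly if each clique has a *loyal follower*, a node with no outside neighbors. They asked how far the clique requirement can be relaxed. We give a sharp worst-case answer. Suppose that the nodes are partitioned into communities, that each node is non-adjacent to at most an $\epsilon$ fraction of its community, and that at least a $\phi$ fraction of each community are loyal followers. Community sizes and inter-community edges are otherwise arbitrary. We recover the partition exactly whenever

$$\epsilon<\epsilon^*(\phi)=\min\Big\{\tfrac12,\ \max\Big\{\tfrac{\phi}{1+\phi},\ \phi^2\Big\}\Big\}.$$

Our algorithm is deterministic, takes no parameters and runs in polynomial time. It runs in linear time if in addition $\epsilon<1/4$. When $\epsilon$ and $\phi$ are known, a randomized version takes expected linear time everywhere below the threshold. The threshold cannot be improved. For rational parameters with $\phi<1$ and $\epsilon\ge\epsilon^*(\phi)$, the network need not determine the partition, and if also $\epsilon<1/2$, deciding whether such a partition exists is NP-complete.

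## 1 Introduction

Members of a social group usually know most of the group, but rarely all of it. Some members have no contacts elsewhere, while others have far more contacts outside the group than inside it. The second kind can make every cut in the network large. The first kind still marks out the group, and one would like to know how many internal edges can be missing before this evidence stops being enough.

### 1.1 Prior work

Shah and Zaman [1] considered networks partitioned into cliques, each containing a loyal follower. Their leader-follower algorithm recovers the partition with $O(|V||E|)$ operations. They closed by asking for which $\epsilon$ detection can be guaranteed when communities have density $1-\epsilon$. Parthasarathy, Shah and Zaman [2] later treated overlapping cliques and gave an $O(|E|+|V|\log|V|)$ algorithm that picks seeds in order of degree. Their guarantees also require that no internal edge be missing.

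The closest result for dense communities is due to Mishra, Schreiber, Stanton and Tarjan [3]. They call $C$ an $(\alpha,\beta)$-cluster if each member is adjacent to at least $\beta|C|$ nodes of $C$, counting itself, and each non-member to at most $\alpha|C|$. Given the parameters, they list in polynomial time the clusters in which some member has at most $r|C|$ outside neighbors, provided $\beta>(1+\alpha+r)/2$. Our communities have $\alpha=1-\phi$, $\beta=1-\epsilon$ and $r=0$, so their condition reads $\epsilon<\phi/2$. To our knowledge, this is the best earlier polynomial-time guarantee that applies to our setting.

Arora, Ge, Sachdeva and Schoenebeck [4] allow a smaller gap between $\alpha$ and $\beta$. They assume random or well-distributed internal edges, and that communities account for a constant fraction of each node's edges. Balcan, Borgs, Braverman, Chayes and Teng [5] enumerate communities defined by voting, and show that finding a general $(\alpha,\beta)$-cluster is hard if the planted clique problem is. Louis and Venkat [6] recover cuts with small vertex boundary in a semi-random model.

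### 1.2 Our contributions

We make two contributions. First, we find the exact threshold $\epsilon^*(\phi)$ for recovering a partition. It exceeds $\phi/2$ for every $\phi\in(0,1)$, by a factor that tends to two as $\phi\to0$. The gain depends on the communities being disjoint: we show that when they may overlap, uniqueness fails exactly at $\phi/2$.

Second, we give an algorithm that reaches the threshold without knowing $\epsilon$, $\phi$, or the number or sizes of the communities. Its special case $\epsilon=0$, $\phi=1/|V|$ gives the recovery guarantee of [1], in linear time.

The algorithm is new, but it uses several known ideas. Seeding at a node of least degree comes from [2], and counting overlaps with a seed's neighborhood comes from [3]. Sampling seeds and purifying a rough set appear in [4] and [5]. Our main tool is to use the loyal followers of the *other* communities to expel outsiders from a rough set.

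## 2 Community structure

### 2.1 Dense communities

Let $G(V,E)$ be a simple undirected graph. Write $N[v]$ for $v$ together with its neighbors, and let $d(v)=|N[v]|$. We say that $v$ *misses* every node outside $N[v]$. For $X\subseteq V$, define

$$N[X]=\bigcup_{v\in X}N[v],\qquad \mathrm{vol}(X)=\sum_{v\in X}d(v),\qquad F(X)=\{v:N[v]\subseteq X\}.$$

The nodes of $F(X)$ are the loyal followers of $X$. We write $N^2[v]=N[N[v]]$.

**Definition 1 (Community structure).** *Let $0\le\epsilon<1$ and $0<\phi\le1$. A nonempty set $C\subseteq V$ is an $(\epsilon,\phi)$-community if it has the following properties.*

**Property 1: Density.** *Every node of $C$ misses at most $\epsilon|C|$ nodes of $C$.*

**Property 2: Loyalty.** *$|F(C)|\ge\phi|C|$.*

*An $(\epsilon,\phi)$-structure is a partition of $V$ into $(\epsilon,\phi)$-communities.*

Throughout, we put $\rho=\max\{\phi,1-\epsilon\}$. The definition of $\epsilon^*$ gives

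$$\epsilon<\epsilon^*(\phi)\quad\Longleftrightarrow\quad \epsilon<\tfrac12\ \text{ and }\ \epsilon<\phi\rho. \tag{1}$$

The threshold is nondecreasing and has three pieces. It equals $\phi/(1+\phi)$ up to $\phi=(\sqrt5-1)/2$, then $\phi^2$ up to $\phi=1/\sqrt2$, and then $1/2$.

### 2.2 Node density vs. average density

The question in [1] is phrased in terms of edge density. For exact recovery, however, density must be imposed at every node. Take two cliques of size $m$ and one further node with a single neighbor in each. This node can be placed with either clique. In both partitions, all edge densities and follower fractions tend to one as $m\to\infty$. An average density of $1-\epsilon$ therefore guarantees exact recovery for no $\epsilon>0$ when $\phi<1$.

### 2.3 Loyal followers and cores

When edges are missing, a loyal follower need not see its whole community, and a node of least degree need not be a loyal follower. We therefore look for less than the exact set of followers.

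Fix a structure and a community $C$ in it. A *foreign follower* is a loyal follower of another community. A *core* of $C$ is a set $A$ with $F(C)\subseteq A\subseteq C$. An *envelope* of $C$ is a set $S\supseteq C$ that contains no foreign follower.

An envelope may contain many outsiders. Below the threshold, each of them is adjacent to a foreign follower, which lies outside the envelope. Passing from $S$ to $F(S)$ thus removes them all and leaves a core.

## 3 The core algorithm

The algorithm first detects one core in each community and then assigns every node to a core. Ties are broken by a fixed order.

### 3.1 Core detection

Each round picks a seed, builds an envelope around it, and extracts a core. We use two rules for this. The fast rule is designed for $\epsilon<1/4$. The general rule works up to the threshold, and scores each node by the size of its *reach*

$$R(v)=F(N^2[v]).$$

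**Summary of core detection**

Start with all nodes unmarked. While an unmarked node remains, perform the following round.

1. Choose a seed $v$ and a set $A$ by the rule in use.
   - *General rule.* Let $v$ be an unmarked node minimizing $|R(v)|$. Set
   $$T=R(v),\qquad S=\{x:|R(x)\cap T|>\tfrac25|T|\},\qquad A=F(S).$$
   - *Fast rule.* Let $v$ be an unmarked node minimizing $d(v)$. Let $T$ consist of the $\lceil 3d(v)/4\rceil$ nodes of $N[v]$ with the smallest degrees. Set
   $$S=\{x:|N[x]\cap T|>\tfrac14d(v)\},\qquad A=\{y\in F(S):d(y)\le\tfrac43d(v)\}.$$
2. Record $A$ and the size estimate $\sigma_A=\max\{|A|,d(v)\}$.
3. Mark $v$ and all nodes of $N[A]$.

Degrees and neighborhoods always refer to the original graph.

### 3.2 Community assignment

A member of a community misses few nodes of its core, while an outsider misses all the loyal followers in it. The size estimates make these counts comparable across communities.

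**Summary of community assignment**

1. For each node $w$ and each recorded set $A$ that meets $N[w]$, compute the score $|A\setminus N[w]|/\sigma_A$.
2. Assign $w$ to the set of least score. Nodes assigned to the same set form a community.

The *core algorithm* first runs both steps with the fast rule. It abandons this attempt if two recorded sets intersect or some node has no score. Otherwise it computes the least $\hat\epsilon$ and the greatest $\hat\phi$ for which all the resulting communities have Properties 1 and 2. It accepts the partition if $\hat\phi>0$ and $\hat\epsilon<\epsilon^*(\hat\phi)$. If no partition has been accepted, it runs both steps with the general rule and returns the result.

### 3.3 Main results

The graph is given by adjacency lists. Arithmetic operations and uniform random choices have unit cost.

**Theorem 1.** *Let $G(V,E)$ have an $(\epsilon,\phi)$-structure with $\epsilon<\epsilon^*(\phi)$. Then this structure is unique, and the following hold with absolute implied constants.*

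*(a) Given only $G$, the core algorithm returns the structure with $O(|V|(|V|+|E|))$ operations. If $\epsilon<1/4$, it uses $O(|V|+|E|)$ operations.*

*(b) Given $G$, $\epsilon$ and $\phi$, a randomized algorithm that never errs returns the structure with $O(|V|+|E|)$ operations in expectation.*

**Theorem 2.** *Fix rational $\epsilon,\phi\in(0,1)$ with $\epsilon\ge\epsilon^*(\phi)$.*

*(a) There are arbitrarily large connected networks with two different $(\epsilon,\phi)$-structures.*

*(b) If $\epsilon<1/2$, deciding whether a network has an $(\epsilon,\phi)$-structure is NP-complete.*

By continuity of $\epsilon^*$, Theorem 2(a) extends to real parameters with $\epsilon>\epsilon^*(\phi)$. Since $\epsilon^*(\phi)\to0$ as $\phi\to0$, assuming just one loyal follower per community suffices for no fixed $\epsilon>0$.

For comparison, define an *$(\epsilon,\phi)$-cover* to be a set of $(\epsilon,\phi)$-communities, possibly overlapping, whose union is $V$.

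**Theorem 3.** *If $\epsilon<\phi/2$, every network has at most one $(\epsilon,\phi)$-cover. If $\phi$ is rational and $\epsilon\ge\phi/2$, some network has two.*

Theorems 2 and 3 are proved in Section 4, and Theorem 1 in Section 5.

## 4 Networks at the threshold

### 4.1 Disjoint communities: proof of Theorem 2

Suppose first that $\epsilon\ge1/2$. Join two cliques of size $m$ by one edge, where $(m-1)/m\ge\phi$. The two cliques form one structure, and $\{V\}$ is another.

Now let $\epsilon<1/2$. Then $1/2<\rho<1$, and $\epsilon\ge\phi\rho$ by (1). Fix an integer $M$ for which $\epsilon M$, $\rho M$ and $(1-\rho)M/3$ are positive integers. Given a set $U$ and a list of three-element subsets of $U$, called triples, build the following network.

- For each $e\in U$, take a set $W_e$ of $(1-\rho)M/3$ nodes. Make the union $W$ of these sets a clique. For a triple $t$, write $W_t=\bigcup_{e\in t}W_e$.
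- For each triple $t$, take a new clique $K_t$ of $\rho M$ nodes, and a subset $Z_t\subset K_t$ of $\epsilon M$ nodes. Join all of $K_t\setminus Z_t$ to all of $W_t$.

The clique $K_t$ is an $(\epsilon,\phi)$-community, since it has $\epsilon M\ge\phi\rho M$ loyal followers. So is $K_t\cup W_t$. It has $M$ nodes, of which the $\rho M\ge\phi M$ nodes of $K_t$ are loyal. Within it, nodes of $W_t$ miss $\epsilon M$ nodes, nodes of $Z_t$ miss $(1-\rho)M\le\epsilon M$, and the rest miss none.

Every partition of $U$ into listed triples therefore gives a structure: use $K_t\cup W_t$ for the chosen triples and $K_t$ for the others. Taking $|U|=3$ and listing the triple twice gives a connected network with two structures. As $M$ can be arbitrarily large, this proves (a).

For (b), membership in NP is clear. Deciding whether $U$ can be partitioned into listed triples is the NP-complete problem Exact Cover by 3-Sets [7]. We may assume that every element lies in some triple. Since $M$ is a constant, we may also assume that $|W|\ge2M$. It remains to show that every structure yields an exact cover.

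Let $D$ be an $(\epsilon,\phi)$-community and let $g\in F(D)$. Each $x\in D$ satisfies $|N[x]\cap D|>|D|/2$, so $|D|<2d(x)$. If $g\in W$, then $D$ contains $W$ and a node $x$ of some $K_t\setminus Z_t$. This is impossible, because $d(x)=M$.

Hence $g\in K_t$ for some $t$, and $K_t\subseteq D$. A node of $Z_t$ gives $|D|<2|K_t|$. Thus $N[x]$ meets $K_t$ for every $x\in D$, which means that $D\subseteq K_t\cup W_t$. If $D$ contains a node of $W_t$, that node misses all of $Z_t$. Then $\epsilon M\le\epsilon|D|$, which forces $D=K_t\cup W_t$.

Every community is therefore of the form $K_t$ or $K_t\cup W_t$. In a structure, those of the second form partition $W$, and their triples partition $U$. ∎

### 4.2 Overlapping communities: proof of Theorem 3

Let $\epsilon<\phi/2$. It is enough to show that any cover includes every $(\epsilon,\phi)$-community $D$ of the network.

Choose $g\in F(D)$ and a member $C$ of the cover containing $g$. Since $\phi>\epsilon$, there is a node $f\in F(C)\cap N[g]$, and $f\in D$. Put $m=|C\cap D|$. From $N[g]\subseteq D$ we get $m\ge(1-\epsilon)|C|$, and from $N[f]\subseteq C$ we get $m\ge(1-\epsilon)|D|$. Therefore

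$$|F(C)\cap D|\ge m-(1-\phi)|C|\ge\frac{\phi-\epsilon}{1-\epsilon}\,m\ge(\phi-\epsilon)|D|>\epsilon|D|.$$

A node of $D\setminus C$ would miss all these nodes, so $D\subseteq C$. The two bounds on $m$ are symmetric in $C$ and $D$, so the same calculation gives $C\subseteq D$.

For the second claim, choose $M$ so that $\phi M/2$ is a positive integer. Take a clique $K$ of $(1-\phi)M$ nodes and four cliques $X_{ij}$, $i,j\in\{1,2\}$, of $\phi M/2$ nodes each. Join $K$ completely to every $X_{ij}$. The two sets $K\cup X_{i1}\cup X_{i2}$ form a $(\phi/2,\phi)$-cover, and so do the two sets $K\cup X_{1j}\cup X_{2j}$. ∎

## 5 Proof of Theorem 1

Fix an $(\epsilon,\phi)$-structure $\mathcal C$ with $\epsilon<\epsilon^*(\phi)$. In this section $C$ and $C'$ denote members of $\mathcal C$. We show that detection finds one core per community and that assignment is exact. We then count operations and treat the randomized algorithm.

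By (1), $\epsilon<1/2$ and $\epsilon<\phi$. Definition 1 therefore gives, for all $u,v\in C$,

$$|N[u]\cap N[v]\cap C|\ge(1-2\epsilon)|C|>0, \tag{2}$$

$$|N[v]\cap F(C)|\ge(\phi-\epsilon)|C|>0. \tag{3}$$

Also, $d(v)\ge(1-\epsilon)|C|>|C|/2$ for $v\in C$, and $d(f)\le|C|$ for $f\in F(C)$.

### 5.1 Core detection finds one core per community

**Lemma 1.** *Let $C\in\mathcal C$.*

*(i) If $S$ is an envelope of $C$, then $F(S)$ is a core of $C$.*

*(ii) If $A$ is a core of $C$ and $f\in F(C)$, then $N[A]$ and $N^2[f]$ are envelopes of $C$.*

*(iii) If $v\in C$, then $F(C)\cup N[v]\subseteq R(v)$. If $f\in F(C)$, then $R(f)\subseteq C$.*

*Proof.* (i) Since $C\subseteq S$, we have $F(C)\subseteq F(S)$. If $w\notin C$, then $N[w]$ contains a foreign follower, by (3) applied to the community of $w$. Hence $w\notin F(S)$.

(ii) Foreign followers have no neighbors in $C$, so $N[X]$ contains none of them when $X\subseteq C$. This applies to $X=A$ and to $X=N[f]$. Moreover, $C\subseteq N[A]$ by (3), and $C\subseteq N^2[f]$ by (2).

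(iii) The inclusion $N[v]\subseteq R(v)$ follows from the definition. By (2), $C\subseteq N^2[v]$, so $F(C)\subseteq R(v)$. The last claim follows from (i) and (ii). ∎

The constant $2/5$ in the general rule comes from the following bounds.

**Lemma 2.** *We have $1-\rho<2/5<\max\{\phi,1-2\epsilon\}$.*

*Proof.* If $\rho\le3/5$, then $\phi\rho\le9/25<2/5\le\epsilon$. If $\max\{\phi,1-2\epsilon\}\le2/5$, then $\epsilon\ge3/10$ and $\rho\le7/10$, so $\phi\rho\le7/25<\epsilon$. Both cases contradict (1). ∎

Call a round *good* if, for the community $C$ containing its seed $v$, the set $A$ is a core of $C$ and $d(v)\le|C|$.

**Lemma 3.** *Under the general rule, every round is good and every community supplies exactly one seed. The same holds under the fast rule if $\epsilon<1/4$.*

*Proof.* By Lemma 1(ii), a good round marks all of its community and no foreign follower. If all rounds are good, each community therefore supplies exactly one seed.

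We argue by induction. Consider a round with seed $v\in C$, and suppose that all earlier rounds were good. As $v$ is unmarked, $C$ has supplied no earlier seed. Thus all of $F(C)$ is unmarked. Fix $f\in F(C)$ and put $s=|C|$.

*General rule.* By the choice of $v$ and Lemma 1(iii),

$$d(v)\le|T|\le|R(f)|\le s.$$

For $x\in C$, the set $R(x)\cap T$ contains both $F(C)$ and $N[x]\cap N[v]$. By (2) and Lemma 2,

$$|R(x)\cap T|\ge\max\{\phi,1-2\epsilon\}\,s>\tfrac25|T|.$$

So $C\subseteq S$.

The set $T\cap C$ contains both $F(C)$ and $N[v]\cap C$, so $|T\cap C|\ge\rho s\ge\rho|T|$. If $g$ is a foreign follower, then $R(g)$ is disjoint from $C$ by Lemma 1(iii). Hence

$$|R(g)\cap T|\le|T\setminus C|\le(1-\rho)|T|<\tfrac25|T|.$$

Thus $S$ is an envelope, and $A=F(S)$ is a core.

*Fast rule.* Put $d=d(v)$ and $a=|N[v]\cap C|$. By the choice of $v$, we have $d\le d(f)\le s$. Since $\epsilon<1/4$, we have $a>3s/4\ge3d/4$.

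A foreign follower $g$ satisfies $|N[g]\cap T|\le d-a<d/4$. A node $x\in C$ misses at most

$$(d-a)+\epsilon s<d-a+\tfrac13a<\tfrac12d$$

nodes of $T$, so $|N[x]\cap T|>d/4$. Thus $S$ is an envelope and $F(S)$ is a core. Every $y\in F(C)$ has $d(y)\le s<4a/3\le4d/3$, so $A$ is also a core. ∎

### 5.2 Community assignment

**Lemma 4.** *Let $A$ be a core of $C$, let $v\in C$ satisfy $d(v)\le|C|$, and put $\sigma=\max\{|A|,d(v)\}$. Then*

$$C=\{w\in V:|A\setminus N[w]|<\phi\sigma\}.$$

*Proof.* Since $|A|\ge\phi|C|$ and $d(v)\ge(1-\epsilon)|C|$, we have $\rho|C|\le\sigma\le|C|$. By (1), a member of $C$ misses at most $\epsilon|C|<\phi\rho|C|\le\phi\sigma$ nodes of $A$. An outsider misses all of $F(C)$, which has at least $\phi|C|\ge\phi\sigma$ nodes. ∎

Suppose that all rounds are good. By (3), every node receives a score from the core of its own community. By Lemma 4, that score is below $\phi$, and every other score is at least $\phi$. The assignment step therefore returns $\mathcal C$.

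The run with the general rule depends only on $G$. We have shown that it returns any structure whose parameters lie below the threshold. Hence $G$ has only one such structure, even across different pairs $(\epsilon,\phi)$.

In particular, any partition accepted after the fast attempt equals $\mathcal C$, so the core algorithm is correct. If $\epsilon<1/4$, the fast attempt produces $\mathcal C$. It is accepted because $\hat\epsilon\le\epsilon<\epsilon^*(\phi)\le\epsilon^*(\hat\phi)$.

### 5.3 Computational complexity

Note that $\sum_C\mathrm{vol}(C)=|V|+2|E|$. We keep temporary sets and counters in time-stamped arrays, together with lists of the entries in use, so resetting them takes constant time.

For disjoint recorded sets, one scan of their adjacency lists gives all the scores. Assignment is therefore linear, and so is the computation of $\hat\epsilon$ and $\hat\phi$.

Under the general rule, each reach costs $O(|V|+|E|)$, and we store the reaches in a $|V|\times|V|$ table. The round for $C$ computes $S$ with $O(|V||C|)$ operations, since $|T|\le|C|$. The rest of the round costs $O(|V|+|E|)$. The total is $O(|V|(|V|+|E|))$. The fast attempt obeys the same bound on every graph, since it has at most $|V|$ rounds of linear cost.

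Now let $\epsilon<1/4$. One bucket sort by degree provides all the seeds. In the round for $C$, linear-time selection finds $T$ with $O(d(v))$ operations. The proof of Lemma 3 shows that $|N[v]\cap C|\ge|T|$. Since $T$ consists of the nodes of $N[v]$ with the smallest degrees,

$$\mathrm{vol}(T)\le\mathrm{vol}(N[v]\cap C)\le\mathrm{vol}(C).$$

Scanning the adjacency lists of $T$ gives $S$, and counting the entries scanned shows that $|S|\le4\,\mathrm{vol}(T)/d(v)$. To find $A$, we scan only those $y\in S$ with $d(y)\le4d(v)/3$, at total cost $O(\mathrm{vol}(T))$. Marking costs $O(\mathrm{vol}(A))$. The round thus costs $O(\mathrm{vol}(C))$, and summing over $C$ completes the proof of part (a).

### 5.4 Expected linear time up to the threshold

For part (b), we use the core algorithm if $\epsilon<1/4$. Assume now that $1/4\le\epsilon<1/2$. By (1), either $\phi>\epsilon/(1-\epsilon)$ or $\phi>\sqrt\epsilon$. Hence

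$$\phi-\epsilon\ge\min\Big\{\frac{\epsilon^2}{1-\epsilon},\ \sqrt\epsilon\,(1-\sqrt\epsilon)\Big\}\ge\frac1{12}. \tag{4}$$

We will guess a loyal follower and check the outcome with the following lemma.

**Lemma 5.** *If $D$ is any $(\epsilon,\phi)$-community of $G$, and $F(C)\subseteq D$ for some $C\in\mathcal C$, then $D=C$.*

*Proof.* If $D$ contains a node $h\in F(C')$, then $C'$ contains $N[h]\cap D$, which is more than half of $D$. This can hold for only one $C'$, and it holds for $C$. So $D$ contains no foreign follower. By (3), it follows that $F(D)\subseteq C$.

Choose $g\in F(D)$. The set $D$ contains $N[g]\cap C$ and $F(C)$, so $|D|\ge\rho|C|$. A node of $C\setminus D$ would miss all of $F(D)$, a subset of $C$ of size at least $\phi\rho|C|>\epsilon|C|$. Hence $C\subseteq D$.

The preceding paragraph used only that both sets are $(\epsilon,\phi)$-communities with $F(C)\subseteq D$ and $F(D)\subseteq C$. By symmetry, $D\subseteq C$. ∎

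**The algorithm.** We output communities one at a time. Call a node *free* if it is in no set output so far. Let $v$ be a free node of least degree. A *trial* consists of the following steps.

1. Pick $u\in N[v]$ uniformly at random. Fail if $u$ is not free.
2. Compute $S=N^2[u]$.
3. Let $A$ be the set of free $y\in S$ with $d(y)\le2d(u)$ and $N[y]\subseteq S$. Test the inclusion last, reading $N[y]$ in random order and stopping at the first node outside $S$. An incremental shuffle makes each read take constant time.
4. Compute $D=\{w\in N[A]:|A\setminus N[w]|<\phi\max\{|A|,d(u)\}\}$.
5. Succeed if $A\cup\{v\}\subseteq D$ and $D$ is an $(\epsilon,\phi)$-community.

We use the standard device of restarting with doubled time limits. In phase $j=0,1,2,\dots$, run 48 independent trials, stopping each after $2^j$ operations. At the first success, output $D$ and choose the next $v$.

**Correctness.** Assume inductively that all earlier outputs belong to $\mathcal C$, and let $C$ contain $v$. Suppose that a trial succeeds with $u\in C'$. All of $C'$ is free, and $C'\subseteq S$ by (2). Each $y\in F(C')$ has $d(y)\le|C'|<2d(u)$. Thus $F(C')\subseteq A\subseteq D$. Lemma 5 gives $D=C'$, and $v\in D$ gives $C'=C$.

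**Cost.** The loyal followers of each remaining community $C'$ are free, so $d(v)\le|C'|$. In particular, $d(v)\le|C|$. By (3) and (4), a trial picks $u\in F(C)$ with probability at least $1/12$.

Condition on such a choice, and ignore the time limit for now. By Lemma 1, $S$ is an envelope of $C$, so $A\subseteq F(S)\subseteq C$. As above, $F(C)\subseteq A$. Lemmas 1(ii) and 4 give $D=C$, so the trial succeeds.

Steps 2, 4 and 5 scan only adjacency lists of nodes in $C$, and $|S|\le\mathrm{vol}(C)$. In step 3, the nodes of $C$ cost $O(\mathrm{vol}(C))$ in total. Any other node $y$ whose list is read lies in a remaining community $C'\ne C$, and

$$d(y)\le2d(u)\le2|C|<4d(v)\le4|C'|.$$

By (3) and (4), $N[y]$ contains at least $|C'|/12$ nodes of $F(C')$, and these all lie outside $S$. The test for $y$ therefore stops after at most 48 reads in expectation.

The conditional expected cost of the trial is thus at most $c\,\mathrm{vol}(C)$ for an absolute constant $c\ge1$. Let $j_0$ be the least $j$ with $2^j\ge2c\,\mathrm{vol}(C)$. By Markov's inequality, each trial in a phase $j\ge j_0$ succeeds with probability at least $1/24$. Such a phase fails with probability at most $(23/24)^{48}<1/4$. The expected cost of finding $C$ is therefore

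$$O\Big(2^{j_0}+\sum_{i\ge0}4^{-i}\,2^{j_0+i}\Big)=O(\mathrm{vol}(C)).$$

One bucket sort provides the successive nodes $v$. Summing over $C$ proves part (b). ∎

## 6 Discussion and conclusion

Loyal followers compensate for missing edges at an exact rate, given by $\epsilon^*(\phi)$. Below this threshold the network determines its partition, and the partition can be found efficiently without parameters. Above it, for $\phi<1$, no algorithm can guarantee exact recovery.

The worst-case guarantee also covers random noise. Start from a $(0,\phi)$-structure whose communities have at least $s$ nodes, and delete each internal edge independently with probability $q<\epsilon<\epsilon^*(\phi)$. By Hoeffding's inequality and a union bound, Theorem 1 applies with probability at least $1-|V|e^{-2(\epsilon-q)^2s}$.

Two questions remain open. For $\epsilon\ge1/4$, our linear-time algorithm uses both randomness and knowledge of the parameters, and we do not know whether either is needed. Our proofs also require loyal followers to have no outside neighbors at all. It would be useful to know what can be recovered when they are allowed a few.
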